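\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\Q}{\mathtt Q}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Sharp Precision Threshold for CP Tensor Decomposition\\ by One-Bit SignSGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixed-precision CP tensor decomposition relies on SignSGD to reach a neighborhood of the solution. Does this stage find the decomposition, and how many bits do the factor matrices need? We answer both questions for SignSGD that reads one random entry per step and rounds the residual and each Khatri--Rao entry to one unbiased bit. Consider a rank-$r$ tensor of fixed order $m\ge3$ and dimension $N$, with orthogonal or sufficiently incoherent factors. Let a large number $K$ bound $r$, $m\log_2N$, the ratio of the weights and the normalized factor entries. Started at zero with exactly $r$ columns, a block floating-point algorithm recovers all components to error $1/K$ with probability $1-1/K$. It uses mantissas of $\frac{m-2}{2}\log_2N+O(\log K)$ bits and $N^{m-1}K^{O(1)}$ steps. When $N$ exceeds a fixed power of $K$, both bounds are optimal in a class of one-bit methods that allows adaptive step sizes and scaling factors, but no clipping and no informative start. With $O(\log K)$ fewer bits, every method in this class has relative error at least $1-1/N$ for $e^{K/2}$ steps, with high probability.
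\end{abstract}

\noindent\textbf{Keywords.} Tensor decomposition, SignSGD, stochastic rounding, global convergence, precision lower bounds.

\noindent\textbf{MSC codes.} 15A69, 90C15, 65G50.

\section{Introduction}

The CP decomposition \cite{KB} writes a tensor as a sum of rank-one tensors. For large tensors it is often computed by stochastic gradient methods, and low-precision arithmetic makes these methods much cheaper. Yang, Shan and Zhang \cite{YSZ} proposed a two-stage algorithm of this kind. They quantize the sampled residual and the Khatri--Rao product, run SignSGD \cite{BWAA} until the error is small, and then switch to SGD. In their experiments SignSGD converges from small starting points at which SGD stalls. They also report that the gradient product tolerates very few bits, while the factor matrices do not. Their theory gives approximate stationarity for the first stage and local convergence for the second. It does not show that the first stage reaches the region where the second works, and it does not say how many bits are needed.

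Earlier work treats precision and global convergence separately. Error floors and rates for rounded SGD are studied in \cite{DeSa,WM}, and Li et al.\ \cite{Li} observed that rounding noise does not vanish with the learning rate. In exact arithmetic, a modified gradient flow decomposes orthogonal symmetric tensors when it has extra columns \cite{GRWZ}. Online SGD learns a related model with $r$ orthogonal components using about $r\log r$ columns \cite{RNWL}. The work closest to our upper bound is that of Yarotsky, Golikov and Gusev \cite{YGG}. They prove that gradient flow for a nonsymmetric orthogonal tensor matches columns to components greedily, in the limit of vanishing initialization. The work closest to our lower bound is that of Ben Arous, Gheissari and Jagannath \cite{BGJ1,BGJ2}; see also \cite{BGP}. They show that noise can hold a spherical dynamics near zero correlation, and they identify the sample size $N^{m-1}$ for online SGD. We use the matching picture of \cite{RNWL,YGG}, and our exponents are those that \cite{BGJ1,BGJ2} suggest.

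This paper determines the precision at which a one-bit form of the SignSGD stage changes from failure to success. The order $m\ge3$ is fixed. The parameter $K$ bounds the rank and the other quantities listed in the abstract.
\begin{itemize}
\item \emph{Global convergence} (Theorem~\ref{thm:upper}). If the factors have coherence at most $K^{-C}$, then $\frac{m-2}{2}\log_2N+O(\log K)$ bits suffice to recover all components from the zero matrices in $N^{m-1}K^{O(1)}$ steps. The algorithm updates exactly $r$ columns simultaneously. It uses no deflation, restart or orthogonality constraint, and the weights may be equal.
\item \emph{Matching lower bounds} (Theorem~\ref{thm:lower}). For $N\ge K^C$ and an uninformative start, every one-bit method in the sense of Definition~\ref{def:class} needs $\frac{m-2}{2}\log_2N-O(\log K)$ bits to make progress in $e^{K/2}$ steps. At any precision it needs $N^{m-1}K^{-O(1)}$ steps. No incoherence is assumed here.
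\item \emph{A sharp threshold} (Corollary~\ref{cor:threshold}). For random factors, with rank and weight ratio $N^{o(1)}$, the required mantissa length in this class is $(\frac{m-2}{2}+o(1))\log_2N$.
\end{itemize}

The main difficulty is that rounding is not a small perturbation near the threshold. For $m=3$, a fitted column carries relative noise of about $N^{-1/4}$, while the unfitted columns must detect correlations of about $N^{-1/2}$. We show that the noises of different columns stay almost orthogonal. We also show that the rounding noise makes the columns leave zero at separate times, so that no two of them fit the same component.

Our results concern blocks of size one and unbiased two-level quantization. The experiments of \cite{YSZ} use large blocks and deterministic rounding, which we do not analyze. The lower bounds concern a class of methods and not the problem itself. Other algorithms need fewer entries \cite{BM}.

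\section{Preliminary}

\subsection*{Notation}
For $x,y\in\mathbb R^N$ we use the normalized inner product $\ip xy=\frac1N\sum_ix(i)y(i)$ and its norm $\|x\|$. For tensors we likewise average over all $N^m$ entries. The largest modulus of an entry is $\|\cdot\|_\infty$, and $|\cdot|$ is the ordinary Euclidean norm. The increment of a quantity in one step is denoted by $\Delta$, and expectations of increments are conditional on the past. Constants in $O(\cdot)$ depend only on $m$. We write $a\lesssim b$ if $a\le K^{C'}b$ for some $C'$ that depends only on $m$. The letter $C$ is reserved for one large constant depending on $m$, chosen after all these exponents. We always assume $K\ge C$.

\subsection{Tensors}
The input tensor and the residual of an iterate with $w$ columns are
\[
\cA=\sum_{l=1}^r\lambda_l\,v_l^1\circ\cdots\circ v_l^m,\qquad
\cR=\cA-\sum_{j=1}^w u_j^1\circ\cdots\circ u_j^m,
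\]
where $0<\lambda_l\le1$ and $\|v_l^k\|=1$. The coherence is $\mu=\max_{k,\,l\ne l'}|\ip{v_l^k}{v_{l'}^k}|$, and the relative error is $\|\cR\|/\|\cA\|$. The negative gradient of $\frac12\|\cR\|^2$ in $u_j^k$ is
\begin{equation}\label{eq:F}
F_j^k=\sum_l\lambda_lv_l^k\prod_{k'\ne k}\ip{v_l^{k'}}{u_j^{k'}}-\sum_{j'}u_{j'}^k\prod_{k'\ne k}\ip{u_{j'}^{k'}}{u_j^{k'}}.
\end{equation}

\subsection{Precision Representations}
A vector is stored in \emph{block floating point} with a $p$-bit mantissa and scale $s$ if its entries are multiples of $2^{-p}s$ with modulus less than $s$. Stochastic rounding \cite{Gupta} moves each entry independently to one of the two nearest grid points, without bias. The one-bit quantizer is $\Q(x)=\sign(x+\omega)$, with a fresh $\omega$ uniform on $[-1,1]$; see \cite{Jin}. It satisfies $\bE\Q(x)=x$ for $|x|\le1$.

\subsection{Probabilistic Tools}
We use three known results.
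\begin{itemize}
\item \emph{Freedman's inequality} \cite{Freedman}. A martingale that starts at zero, has increments bounded by $b$, and has total conditional variance at most $V$ stays within $\sqrt{2V\ell}+b\ell$ with probability at least $1-2e^{-\ell}$.
\item \emph{Change of drift} (Girsanov's theorem \cite{KS} and Pinsker's inequality). Let $dY=b(Y)dt+dB$ with $b$ bounded and Lipschitz. Adding an adapted drift $g$ with $\int|g|^2dt\le V$ changes the law of the path by at most $\sqrt V/2$ in total variation.
\item \emph{Gaussian coupling} \cite{Zhai}. Consider a sum of $n$ independent copies of a centered vector $Z\in\mathbb R^d$ with $|Z|\le b$. It can be coupled to a Gaussian vector of the same covariance with root mean square distance at most $5\sqrt d\,b(1+\log n)$.
\end{itemize}
Both main proofs use the following consequence of Freedman's inequality.

\begin{lemma}\label{lem:damped}
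Let $\pi_t\in(0,1]$ and $a_{t+1}\ge\pi_ta_t\ge0$ be known before step $t$. Let $y_{t+1}=\pi_ty_t+f_t+d_t$, where $d_t$ is a martingale difference and, for a constant $\epsilon$,
\[
|d_t|\le\epsilon a_{t+1},\qquad \bE d_t^2\le\epsilon^2(a_{t+1}^2-\pi_t^2a_t^2).
\]
Let $\ell\ge1$. With probability at least $1-2n_*e^{-\ell}$, the following holds for all $n\le n_*$ and $\theta,\gamma_t\ge0$. If $|y_0|\le\theta a_0$ and $|f_t|\le\theta(a_{t+1}-\pi_ta_t)+\gamma_ta_{t+1}$ for $t<n$, then
\[
|y_n|\le\Big(\theta+\sum_{t<n}\gamma_t+10\ell\epsilon\Big)a_n.
\]
\end{lemma}

\begin{proof}
Dividing $y_t$ and $a_t$ by $\pi_0\cdots\pi_{t-1}$, we may assume that $\pi_t=1$, so $a_t$ is nondecreasing. The bounds on $y_0$ and $f_t$ then telescope. To bound $\sum d_t$, split the steps into epochs. The base of an epoch is the value of $a_{t+1}$ at its first step, and a new epoch begins when $a_{t+1}$ exceeds twice the base. In an epoch with base $b$, the increments are at most $2\epsilon b$ and the total variance is at most $4\epsilon^2b^2$. So its partial sums are at most $5\ell\epsilon b$, except with probability $2e^{-\ell}$. There are at most $n_*$ epochs, and the bases of those begun before step $n$ add up to at most $2a_n$.
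\end{proof}

\section{Proposed Algorithm}

\subsection{One-Bit Methods}
A step draws $\mathbf i=(i_1,\dots,i_m)$ uniformly and forms the Khatri--Rao entries $V_j^k=\prod_{k'\ne k}u_j^{k'}(i_{k'})$. It then performs, for all $j$ and $k$ at once,
\begin{equation}\label{eq:update}
u_j^k(i_k)\leftarrow u_j^k(i_k)+\alpha_j^k\,\Q(\cR_{\mathbf i}/G)\,\Q(V_j^k/G_j^k).
\end{equation}
The residual bit is shared by all updates, and the other bits are drawn independently. This is the SignSGD step of \cite{YSZ} with blocks of size one and a one-bit gradient quantizer. If the scaling factors $G$ and $G_j^k$ keep the arguments of $\Q$ in $[-1,1]$, then for $j'\ne j$
\begin{equation}\label{eq:moments}
\bE\Delta u_j^k=\frac{\alpha_j^kF_j^k}{NGG_j^k},\qquad
\bE\ip{\Delta u_j^k}{\Delta u_{j'}^k}=\frac{\alpha_j^k\alpha_{j'}^k}{NG_j^kG_{j'}^k}\prod_{k'\ne k}\ip{u_j^{k'}}{u_{j'}^{k'}}.
\end{equation}

\begin{definition}\label{def:class}
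A \emph{one-bit method} has $w\le K$ columns and repeats \eqref{eq:update}. Between steps it may round a vector stochastically to a uniform grid, at most $K^2$ times per vector. It chooses the grids, the step sizes $\alpha_j^k\ge0$, the scaling factors and scales $0<s_j^k\le K^2$ as arbitrary functions of the past, subject to two rules.
\begin{enumerate}
\item The scale $s_j^k$ is at least $\|u_j^k\|_\infty$, and at least every current or earlier step size and grid spacing used for $u_j^k$.
\item There is no clipping: $G\ge\|\cR\|_\infty$ and $G_j^k\ge\prod_{k'\ne k}s_j^{k'}$.
\end{enumerate}
It stops if these rules cannot be met. It has \emph{precision $p$} if every nonzero step size satisfies $\alpha_j^k\ge2^{-p}s_j^k$.
\end{definition}

A nonzero change to a stored number is at least one unit in the last place. Hence a method that stores $u_j^k$ with a $p$-bit mantissa at scale $s_j^k$ has precision $p$, whatever its learning rate schedule.

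\subsection{Block Floating-Point SignSGD}
Algorithm~\ref{alg:main} adds $\pm1$ to one mantissa of each vector and shifts a column when it overflows. For $p\le K$ it is a one-bit method of precision $p$ on the tensors considered below.

\begin{algorithm}[ht]
\caption{One-Bit SignSGD in Block Floating Point}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input}: tensor $\cA$, rank $r$, precision $p$, bound $K$.
\STATE Set $G=K^{3m}$, $\xi=(2^{-p}G/N)^{1/m}$ and $n_*=\lceil K^6(2^pN\xi)^2\rceil$.
\STATE Set $u_j^k=0$ and $s_j=4^{-p}$ for $j\le r$ and $k\le m$.
\FOR{$n_*$ steps}
\STATE Apply \eqref{eq:update} with $\alpha_j^k=2^{-p}s_j$ and $G_j^k=s_j^{m-1}$.
\STATE For each $j$ with $\max_k\|u_j^k\|_\infty=s_j$, double $s_j$ and round $u_j^1,\dots,u_j^m$ stochastically to multiples of $2^{-p}s_j$. Stop if $s_j>K^2$.
\ENDFOR
\STATE \textbf{Output}: the vectors $u_j^k$.
\end{algorithmic}
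\end{algorithm}

\subsubsection*{Complexity Analysis}
The iterate occupies $mNr(p+1)$ bits and $r$ exponents. A step reads one tensor entry and uses $O(r)$ arithmetic operations. Each column is shifted $O(p+\log K)$ times.

\section{Convergence Analysis}

We first state the global convergence theorem. We then prove the lower bounds and combine the two results.

\subsection{Global Convergence of Algorithm \ref{alg:main}}

\begin{assumption}\label{ass}
We have $r\le K$, $\lambda_l\ge1/K$, $\|v_l^k\|_\infty\le K$ and $\mu\le K^{-C}$.
\end{assumption}

Every tensor with orthogonal factors satisfies this after scaling, once $K$ is at least $N$ and the ratio of the weights. Random factors satisfy the last two conditions with high probability when $K$ is a small power of $N$.

\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{ass} holds and that
\[
\tfrac{m-2}{2}\log_2N+C\log_2K\le p\le K.
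\]
Then Algorithm~\ref{alg:main} takes $n_*\le4^pN$ steps. With probability at least $1-1/K$, there is a permutation $j\mapsto l(j)$ such that its output satisfies
\[
\big\|u_j^1\circ\cdots\circ u_j^m-\lambda_{l(j)}v_{l(j)}^1\circ\cdots\circ v_{l(j)}^m\big\|_\infty\le K^{-4}\quad\text{for all }j.
\]
In particular, the relative error is at most $1/K$.
\end{theorem}

\begin{proof}
The proof occupies Appendix~\ref{app}.
\end{proof}

For the smallest admissible $p$, the algorithm reads at most $4K^{2C}N^{m-1}$ entries. The theorem is unchanged if every reading carries fresh centered noise bounded by $K$, since the residual bit then has the same law. The output also lies in a region of linear convergence, as a two-stage method requires.

\begin{corollary}\label{cor:stage2}
On the event of Theorem~\ref{thm:upper}, run full gradient descent from the output, in exact arithmetic and with step size $K^{-C}$. Each step multiplies $\|\cR\|^2$ by at most $1-K^{-2C}$, and the rank-one terms converge to the components of $\cA$.
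\end{corollary}

\begin{proof}
This is shown in Appendix~\ref{app:stage2}.
\end{proof}

\subsection{Lower Bounds for One-Bit Methods}

Call a start \emph{uninformative} if $|\ip{u_j^k}{z}|\le K\|u_j^k\|\|z\|/\sqrt N$ whenever $z$ is some $v_l^k$, or some $u_{j'}^k$ with $j'\ne j$. Zero is uninformative. So, with high probability, are random signs of any magnitude.

\begin{theorem}\label{thm:lower}
Let $r\le K$, $\|\cA\|\ge1/(2K)$ and $N\ge K^C$. Run a one-bit method of precision $p\le\infty$ for at most $n\ge1$ steps from an uninformative start. Suppose that
\[
\Theta:=\min\{2^p,\sqrt{n/N}\}\le K^{-C}N^{(m-2)/2}.
\]
Then, with probability at least $1-K^6ne^{-K}$, throughout the run we have
\[
|\ip{u_j^k}{v_l^k}|\le2K^3s_j^k/\sqrt N\quad\text{for all }j,k,l,\qquad \|\cR\|\ge(1-1/N)\|\cA\|.
\]
\end{theorem}

\begin{proof}
We compare each inner product with the noise that has accumulated in the two vectors. Treat each rounding as a separate move, and mark values after a move by $+$. Fix $u=u_j^k$ and omit its indices. In a gradient step put
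\[
\beta=\frac{\alpha}{NGG_j^k}\prod_{k'\ne k}\|u_j^{k'}\|^2,\qquad \nu=\alpha^2/N.
\]
If $u$ is rounded with error $\varrho$, let $\alpha$ be the grid spacing, $\beta=0$ and $\nu=\bE\|\varrho\|^2$. If $u$ does not move, all three are zero. Starting from $\varsigma=S=\|u\|$, define
\[
\varsigma_+^2=(1-\beta)^2\varsigma^2+\nu,\qquad S_+^2=\max\{(1-\beta)S,\alpha\}^2+\nu.
\]
We regard each $v_l^k$ as a vector that never moves, with $S=1$.

Let $u'$ be an iterate or a true factor in the same mode as $u$, and give its quantities a prime. Put $y=\ip u{u'}$, or $y=\|u\|^2-\varsigma^2$ if $u'$ is $u$ itself. Put $a=SS'$ and $\rho=K^3/\sqrt N$. We claim that
\begin{equation}\label{eq:barrier}
|y|\le\rho a\quad\text{for all such pairs}.
\end{equation}
Stop the process when \eqref{eq:barrier} first fails.

\emph{Consequences of the claim.} As long as $\beta\le1$, induction shows that $S^2-\varsigma^2$ lies between zero and the square of the largest $\alpha$ used so far. So \eqref{eq:barrier} gives
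\[
\|u\|\le2S,\qquad S\le2s,\qquad S_+\le3s.
\]
This yields the first conclusion. It also gives $|\ip{\cA}{\cA-\cR}|\lesssim N^{-m/2}$. Since $\|\cR\|\|\cA\|\ge\ip{\cR}{\cA}$, the second conclusion follows. In particular $G\gtrsim1$. Hence $\beta\lesssim\alpha/(Ns)$, so $\beta\le1/2$ and $\|u\|\le4S_+$.

\emph{Drift in a gradient step.} In \eqref{eq:F}, the term $j'=j$ contributes $-\beta u$ to $\bE\Delta u$. Every other term contains $m-1$ inner products bounded by \eqref{eq:barrier}. Therefore
\[
\bE\Delta u=-\beta u+g,\qquad \|g\|\lesssim\rho^{m-1}\alpha/N.
\]
Let $\pi=(1-\beta)(1-\beta')$ and $f=\bE y_+-\pi y$. Then
\[
f=\ip g{u'}+\ip u{g'}-\beta\beta'\ip u{u'}+\bE\ip{\Delta u}{\Delta u'}.
\]
The last term is absent when $u'$ is $u$, because it cancels against $\nu$. By \eqref{eq:moments},
\begin{equation}\label{eq:f}
|f|\lesssim\rho^{m-1}\frac{\alpha S'_++\alpha'S_+}{N}+\Big(\frac1N+\rho^{m-1}\Big)\frac{\alpha\alpha'}N.
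\end{equation}
Let $\delta=a_+-\pi a$. From $S_+^2\ge(1-\beta)^2S^2+\alpha^2/N$ and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:delta}
\delta\ge\frac{\alpha\alpha'}N,\qquad \delta\ge\frac{\alpha^2S'_+}{2NS_+},\qquad a_+^2-\pi^2a^2\ge\frac{(\alpha S'_+)^2}N.
\end{equation}
The same holds with $u$ and $u'$ exchanged. A nonzero $\alpha$ is at least $2^{-p}S_+/3$, so $\alpha S'_+/N\le6\cdot2^p\delta$. At any precision, the arithmetic--geometric mean inequality gives
\[
\frac{\alpha S'_+}N\le\sqrt{n/N}\,\Big(\delta+\frac{a_+}n\Big).
\]
Using the better of these two bounds in \eqref{eq:f}, we get
\[
|f|\lesssim\big(N^{-1}+\rho^{m-1}(1+\Theta)\big)(\delta+a_+/n).
\]

\emph{Fluctuations.} A gradient step changes $\ip u{u'}$ by $(\pm\alpha u'(i_k)\pm\alpha'u(i_k)\pm\alpha\alpha')/N$. We have $\alpha\le S_+$ and $\|u'\|_\infty\le\sqrt N\|u'\|$. Together with \eqref{eq:delta}, this shows that $y_+-\bE y_+$ satisfies the hypotheses of Lemma~\ref{lem:damped} with $\epsilon=18/\sqrt N$. A rounding of $u$ changes $y$ by $\ip\varrho{u'}$, or by $2\ip\varrho u+\|\varrho\|^2-\nu$. By Hoeffding's inequality this is at most $5a_+\sqrt{K/N}$, except with probability $4e^{-2K}$. At most $2K^2$ roundings affect a given pair.

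Lemma~\ref{lem:damped} with $\ell=K$ now gives, up to and including the stopping time,
\[
|y|\le\Big(\frac{181K+10K^{5/2}}{\sqrt N}+K^{C'}\big(N^{-1}+\rho^{m-1}(1+\Theta)\big)\Big)a.
\]
For large $C$ the coefficient is less than $\rho$, so \eqref{eq:barrier} does not fail. There are $O(K^2)$ pairs and at most $n+mK^3$ moves, which gives the stated probability.
\end{proof}

\subsection{The Precision Threshold}

\begin{corollary}\label{cor:threshold}
Fix $q>0$ with $q\ne\frac{m-2}2$, and let $p=\lceil q\log_2N\rceil$. There is $c>0$ with the following property. Let $K=N^c$, $r\le K$ and $\lambda_l\in[1/K,1]$, and let the $v_l^k$ be independent random sign vectors or normalized Gaussian vectors. Then each statement below holds with probability tending to one as $N\to\infty$.
\begin{enumerate}
\item If $q>\frac{m-2}2$, Algorithm~\ref{alg:main} reaches relative error at most $N^{-c}$ in at most $4N^{1+2q}$ steps.
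\item If $q<\frac{m-2}2$, any given one-bit method of precision $p$ with an uninformative start has relative error at least $1-1/N$ during its first $\exp(N^c/2)$ steps.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $c=\min\{|q-\frac{m-2}2|,\frac13\}/(2C)$. Sub-Gaussian tail bounds give $\|v_l^k\|_\infty\le K$ and $\mu\le N^{-1/3}$ with probability tending to one. Then Assumption~\ref{ass} holds, and $\|\cA\|^2\ge(1-r\mu^m)\sum_l\lambda_l^2\ge(2K)^{-2}$. Apply Theorems~\ref{thm:upper} and~\ref{thm:lower}.
\end{proof}

\section{Conclusion}
For incoherent tensors of small rank, unbiased one-bit gradients computed from single entries are enough to find the CP decomposition from zero. Among the methods of Definition~\ref{def:class}, the factor matrices must then carry $\frac{m-2}2\log_2N$ bits, up to $O(\log K)$. We have not optimized the constant $C$, and we report no experiments. It remains open how the threshold changes with the block size, with clipping, and with deterministic or multilevel quantizers.

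\appendix
\section{Proof of Theorem \ref{thm:upper}}\label{app}

While a column is small, its correlations with the $r$ components behave like independent diffusions that explode in finite time. We first show that the explosion times are separated. We then show that the first exploding pair leads to a fitted component before any other pair becomes large, and that this repeats $r$ times.

Put $\alpha=2^{-p}$, $s_0=\alpha^2$ and
\[
\kappa=\frac\alpha{NG},\qquad \eta=\xi\sqrt N,\qquad h=\kappa\xi^{m-2}=\Big(\frac\alpha{N\xi}\Big)^2,
\]
\[
T=K^6,\qquad L=K^{30},\qquad H=L^m,\qquad \zeta=K^{-C_1}.
\]
Step $n$ corresponds to \emph{time} $nh$, so $n_*=\lceil T/h\rceil$. The exponents hidden in $\lesssim$ will not depend on $C_1$ or $C$. We choose $C_1$ so large that every hidden factor is at most $\zeta^{-1/4}$. Since $\eta^m=\alpha GN^{(m-2)/2}\le K^{3m-C}$ and $N\le\alpha^{-2}$, we can then choose $C$ so that
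\begin{equation}\label{eq:small}
h\le\kappa\le\alpha\le\xi\le\eta\le\zeta^8,\qquad \alpha\sqrt N\le\eta,\qquad \mu\le\zeta^8.
\end{equation}
As $1/h=4^pN\eta^2$, we have $n_*\le4^pN\le e^{3K}$. Thus deviation bounds with $\ell=K^2$ survive a union bound over all entries and steps. A column overflows at most $3K$ times. Write $\Pi(y)=y_1\cdots y_m$.

\subsection{The Limiting Diffusion}

\begin{lemma}\label{lem:sde}
Let $\lambda\in[1/K,1]$. Let $dY=\lambda\nabla\Pi(Y)dt+dB$ in $\mathbb R^m$, with $Y_0=0$ and explosion time $\tau$. Let $\tau'$ be the first time that $\|Y\|_\infty=L$.
\begin{enumerate}
\item[(a)] With probability at least $1-e^{-K}$, we have $\tau\le T-2$ and $\tau-\tau'\le K^2/L$, and on $[\tau',\tau)$ we have $\Pi(Y)>0$ and $\max_k|Y_k|\le\frac32\min_k|Y_k|$.
\item[(b)] $\bP(t<\tau\le t+\delta)=O(\delta^{1/4})$ for all $t\ge0$ and $\delta>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
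(a) Let $\phi_t=\int_0^t|\nabla\Pi(Y)|^2dt'$. It tends to infinity at an explosion, and we set it to infinity afterwards. Let $\epsilon=1/(16m)$ and $c_0=\epsilon^{2m-2}/4$. A Brownian motion from any point spends an expected time of at most $m\epsilon$ in $[\frac12,1]$ with some coordinate in $[-\epsilon,\epsilon]$. So it has $\phi_1\ge c_0$ with probability at least $3/4$. Switch off the drift of $Y$ when $\phi$ reaches $c_0$ and use the change of drift bound. It shows that $Y$, from any point, has $\phi_1\ge c_0$ with probability at least $1/2$. By the Markov property, $\phi$ reaches $K^4$ by time $K^5$, except with probability $e^{-K^5/8}$.

Since $\Pi$ is harmonic, $\Pi(Y_t)=\lambda\phi_t+\tilde B(\phi_t)$ for a scalar Brownian motion $\tilde B$. By time inversion, $|\tilde B(\phi)|\le\lambda\phi/2$ for all $\phi\ge K^4$, except with probability $4e^{-K^2/8}$. Once $\phi\ge K^4$, the arithmetic--geometric mean inequality then gives $\dot\phi\ge\Pi^{2-2/m}\ge(\phi/2K)^{4/3}$. Hence $\tau\le K^5+8$.

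Each $Y_k^2-Y_{k'}^2$ is a local martingale with quadratic variation at most $8L^2T$ up to time $\min\{\tau',T\}$. Except with probability $O(e^{-K^2/16})$, these differences are at most $LK^4$ up to that time, and $\|B\|_\infty\le K^4$ on $[0,T]$. Then all $|Y_k(\tau')|$ are at least $0.99L$. Also, no coordinate vanishes between the last earlier time with $\|Y\|_\infty=L/2$ and $\tau'$. If $\Pi$ were negative on this interval, every coordinate would drift toward zero and could grow by at most $2K^4$. This is impossible, so $\Pi(Y_{\tau'})>0$.

By symmetry assume that all coordinates are positive at $\tau'$. After $\tau'$, let $a_k$ be $Y_k(\tau')$ plus the integrated drift. Then $a_k$ increases and $|Y_k-a_k|\le2K^4$. Since $\dot a_k/\dot a_{k'}=Y_{k'}/Y_k$, no ratio $a_k/a_{k'}$ can cross $1.1$. Thus $\dot a_1\ge2^{-m}a_1^2/K$, and the remaining claims follow.

(b) Let $\psi(y,t)$ be the probability that $\tau>t$ when $Y_0=y$. If $|y|\le1/2$ and $t_0\le1$, the path on $[0,t_0]$ is within $O(\sqrt{t_0})$ of Brownian motion in total variation. Indeed, the drift is bounded on the unit ball, which Brownian motion leaves with probability $O(t_0)$. Gaussian laws with means $y$ and $0$ and covariance $t_0I$ are within $|y|/\sqrt{t_0}$ of each other. Taking $t_0=|y|$ gives $|\psi(y,t)-\psi(0,t)|=O(\sqrt{|y|})$ for all $t$, and this is trivial for $|y|>1/2$. By the Markov property at time $\delta\le1$,
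\[
\psi(0,t)-\psi(0,t+\delta)=O\big(\sqrt\delta+\bE\sqrt{|B_\delta|}\big)=O(\delta^{1/4}).\qedhere
\]
\end{proof}

\subsection{The Induction Hypothesis}

A column is \emph{dormant} before its first overflow and \emph{active} from then on. For a dormant column write
\[
\hat u_j^k=u_j^k/s_0=D_j^k+W_j^k,\qquad x_{jl}^k=\ip{v_l^k}{\hat u_j^k},\qquad X_{jl}=(x_{jl}^1,\dots,x_{jl}^m)/\xi.
\]
Here $D_j^k$ is the sum of the conditional means of the increments, and $W_j^k$ is a martingale.

A pair $(j,l)$ is \emph{live} while neither $j$ nor $l$ is matched. When a live pair reaches $\|X_{jl}\|_\infty\ge H$, we \emph{match} $j$ to $l$, breaking ties arbitrarily. A matched dormant column is \emph{launching}. These notions belong only to the analysis.

By condition (II) below, we can change the signs of an even number of the $v_l^k$ so that all $x_{jl}^k$ are positive at the match. We then give column $j$ coefficients $a^k=a_j^k$. They start at $x_{jl}^k$, and during the launch
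\begin{equation}\label{eq:launch}
\Delta a^k=\kappa\lambda_l\prod_{k'\ne k}x_{jl}^{k'}.
\end{equation}
Let $E^k$ be the change in $D_j^k-a^kv_l^k$ since the match. Put $M_j=\max_ka^k$ for a launching column and $M_j=\xi$ for an unmatched one. At activation we multiply the $a^k$ by $s_0$. From then on, with $s=s_j$,
\begin{equation}\label{eq:active}
a^k_+=(1-\beta^k)a^k+\kappa s^{2-m}\lambda_l\prod_{k'\ne k}\ip{v_l^{k'}}{u_j^{k'}},\qquad
\beta^k=\kappa s^{2-m}\prod_{k'\ne k}\|u_j^{k'}\|^2.
\end{equation}
For an active column put $e^k=u_j^k-a^kv_l^k$ and $P_l=a^1\cdots a^m$. Call it \emph{settled} if $|P_l-\lambda_l|\le K\zeta\lambda_l$. If $l$ has no active column, put $P_l=0$.

We prove that the following conditions hold through step $n_*$.
\begin{enumerate}
\item[(I)] An unmatched column is dormant and has $\|D_j^k\|_\infty\le H^m\xi$. For each matched $l$ it has $\|X_{jl}\|_\infty\le3L$.
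\item[(II)] At each match, all previously matched columns are settled, and all other live pairs have $\|X\|_\infty\le2L$. The matched pair has $\Pi(X_{jl})>0$, and the moduli of its coordinates are within a factor $2$ of each other.
\item[(III)] A launching column has $\|E^k\|_\infty\le\xi+\zeta^{3/2}M_j$ and $M_j\le3\min_ka^k$.
\item[(IV)] An active column has $\|e^k\|_\infty\le\zeta a^k$, $s/K^2\le a^k\le5$, $s\le K^2$ and $P_l\le2\lambda_l$. Also $|\ip{e^k}{W_{j'}^k}|\le\zeta M_{j'}$ for every dormant column $j'$.
\end{enumerate}
Stop at the first step where a condition fails, or at $n_*$. Each increment up to that step starts from a state that satisfies the conditions. So the estimates below hold at the stopping step too, and it suffices to show that they imply (I)--(IV). The exceptional events have total probability $O(K^{-2})$.

An entry of $W_j^k$ has variance at most $\alpha^2/N=h\eta^2$ per step, and $\ip{v_l^k}{W_j^k}$ has variance at most $h\xi^2$ per step. Freedman's inequality, with $\ell=K^2$ and $\ell=K$ respectively, gives
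\begin{equation}\label{eq:W}
\|W_j^k\|_\infty\lesssim\eta,\qquad |\ip{v_l^k}{W_j^k}|\le K^4\xi.
\end{equation}
Since $\|\cR\|_\infty\le K^{m+1}+K^{2m+1}\le G$, formula \eqref{eq:moments} applies. For a dormant column it reads $\Delta D_j^k=\kappa\hat F_j^k$, where
\begin{equation}\label{eq:Fhat}
\hat F_j^k=\sum_l\lambda_lv_l^k\prod_{k'\ne k}x_{jl}^{k'}-\sum_{j'}u_{j'}^k\prod_{k'\ne k}\ip{u_{j'}^{k'}}{\hat u_j^{k'}}.
\end{equation}
A dormant $j'$ contributes at most $s_0^m\le\zeta^2\xi^{m-1}$ to each entry. By (I), (III) and \eqref{eq:W}, both $\|D_j^k\|_\infty$ and $|x_{jl}^k|$ are $\lesssim M_j$. So if $j'$ is active and matched to $l'$, condition (IV) gives
\begin{equation}\label{eq:cross}
|\ip{u_{j'}^k}{\hat u_j^k}-a_{j'}^kx_{jl'}^k|\lesssim\zeta M_j.
\end{equation}

\subsection{Launching Columns}
Let $j$ be launching and matched to $l$, and write $M=M_j$. Initially $a^k\in[H\xi/2,2H\xi]$, and $|x_{jl'}^k|\le3L\xi$ for $l'\ne l$. By (III) and \eqref{eq:W}, the $a^k$ increase and
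\[
|x_{jl}^k-a^k|\le a^k/100,\qquad |x_{jl'}^k|\le4L\xi+\zeta M\quad(l'\ne l).
\]
As $|x_{jl}^k|\le1$, we have $M\le2$. One step of \eqref{eq:launch} changes $a^k$ by a factor $1+O(\kappa)$, and it decreases $a^k/a^{k'}$ whenever this ratio exceeds $2$. So the ratios stay below $3$. Moreover $\Delta a^1\ge4^{-m}\kappa M^{m-1}/K$. Summing the resulting decrements of $(a^1)^{2-m}$ shows that the launch lasts time $O(K/H)$. We also get $\sum\kappa M^{m-1}\lesssim M$, where the sum is over the launch so far.

By \eqref{eq:Fhat} and \eqref{eq:cross}, and because $m-1\ge2$,
\[
\|\Delta E^k\|_\infty\le O\big(\kappa K^2(L\xi)^{m-1}\big)+K^{C'}\zeta^2\kappa M^{m-1}.
\]
The first terms add up to $O(K^3L^{m-1}\xi/H)$, which is less than $\xi$. The second terms add up to $\lesssim\zeta^2M$. This proves (III).

Finally, $\|\hat u_j^k-a^kv_l^k\|_\infty\le\zeta^{3/2}M+K^{C'}\eta$. So an overflow requires $M\ge1/(2K)$. Including the rounding error, at activation we have
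\begin{equation}\label{eq:start}
\|e^k\|_\infty\le4\zeta^{3/2}a^k,\qquad s_0/(6K)\le a^k\le2s_0,\qquad \max_ka^k\le3\min_ka^k.
\end{equation}

\subsection{Active Columns}
Let $j$ be active and matched to $l$, and write $\lambda=\lambda_l$ and $P=P_l$. Note that $s/K^2\le a^k\le2s$ and $\beta^k\lesssim\kappa$.

\emph{Direction.} Apart from roundings, \eqref{eq:F} and \eqref{eq:active} give
\begin{equation}\label{eq:e}
e^k_+=(1-\beta^k)e^k+f+d,\qquad d=\Delta u_j^k-\bE\Delta u_j^k.
\end{equation}
Here $f$ collects the terms of \eqref{eq:F} from the other components and columns, multiplied by $\kappa s^{2-m}$. The inner products of $u_j^k$ with other true factors and other active vectors are $\lesssim\zeta s$. So $f$ is a combination of those vectors with coefficients $\lesssim\kappa s\zeta^2$, plus a vector with entries at most $r\kappa ss_0^m$. In particular $\|f\|_\infty\lesssim\kappa s\zeta^2$.

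By \eqref{eq:active}, $a^k_+-(1-\beta^k)a^k\gtrsim\kappa s$. An entry of $d$ is at most $2\alpha s$ and has variance at most $\alpha^2s^2/N\lesssim\alpha\kappa s^2$. A rounding changes an entry by $\lesssim\alpha a^k$. Apply Lemma~\ref{lem:damped} to each entry of $e^k$, with normalizer $a^k$ and $\epsilon\lesssim\sqrt\alpha$. With \eqref{eq:start}, it gives $\|e^k\|_\infty\lesssim\zeta^{3/2}a^k$. Hence $\|e^k\|_\infty\le\zeta a^k$.

\emph{Size.} Recursion \eqref{eq:active} now reads
\[
a^k_+/a^k=1+\kappa c_k\big(\lambda-P+O(\zeta\lambda)\big),\qquad c_k=s^{2-m}P/(a^k)^2,\qquad 1\lesssim c_k\lesssim1.
\]
At activation $\log(1/P)=O(K)$. So $P$ reaches $\lambda/2$ within $\lesssim1/\kappa$ steps, and all $a^k$ increase until then. The column settles within $\lesssim1/(\kappa\zeta)$ further steps. It stays settled, because $P$ moves toward $\lambda$ whenever $|P-\lambda|\ge K\zeta\lambda/2$, by relative amounts $\lesssim\kappa$. In particular, $P$ never falls below half of an earlier value. Since $h/\kappa\le\xi\le\zeta^8$, we conclude that
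\begin{equation}\label{eq:window}
\text{a column settles within time $K^2/H$ after it is matched.}
\end{equation}

\emph{Balance.} Gradient flow conserves $\|u_j^k\|^2-\|u_j^{k'}\|^2$ \cite{RMC}. Here this difference is a martingale between overflows, since $\ip{u_j^k}{F_j^k}$ and $\|\Delta u_j^k\|$ do not depend on $k$. Its increments are at most $4\alpha s^2/N=4\sqrt h\,\xi s^2$, and a rounding changes it by $O(\alpha s^2)$. Applying Freedman's inequality for each value of $s$, we see that it has moved by $\lesssim\xi s^2$ since activation.

Each $a^k$ stays above its value at activation. This is clear while $P<\lambda/2$, and afterwards $a^k\ge5^{-m}\lambda>2s_0$. So by \eqref{eq:start}, the initial difference is at most $10\min_k(a^k)^2$ at all times. It follows that $\max_ka^k\le4\min_ka^k$, and hence $a^k\le4P^{1/m}\le5$. At the most recent overflow an entry had modulus $s/2$, so at that step $s\le4K\max_ka^k\le16KP^{1/m}$. Therefore, at the current step,
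\[
s\le32KP^{1/m}\le128K\min_ka^k.
\]
This proves all bounds in (IV) except the last.

\emph{Decorrelation.} Fix a dormant column $j'$. Write $W=W_{j'}^k$, $M=M_{j'}$ and $z=\ip{e^k}W$. The Cauchy--Schwarz inequality alone would lose a factor $\sqrt N$ in bounding $z$. Instead we use \eqref{eq:e}. Apart from roundings,
\[
z_+=(1-\beta^k)z+\ip fW+\ip dW+\ip{(1-\beta^k)e^k+f}{\Delta W}+\ip d{\Delta W}.
\]
By \eqref{eq:W} and (IV), the inner products of $W$ with true factors and active vectors are $\lesssim M$. So $|\ip fW|\lesssim\kappa\zeta^2M$. The last three terms are each $\lesssim\alpha/N$ in modulus, and $(\alpha/N)^2=\kappa\xi^m$. The first two of them have mean zero. By \eqref{eq:moments}, the last has mean
\[
\frac{\alpha^2s}N\prod_{k'\ne k}\ip{u_j^{k'}/s}{\hat u_{j'}^{k'}}-\ip{\bE\Delta u_j^k}{\bE\Delta\hat u_{j'}^k}.
\]
Each factor in the product is at most $1$, and also $\lesssim M/s$ by \eqref{eq:cross}. So this mean is $\lesssim\kappa\alpha M+\kappa\xi^m\lesssim\kappa\zeta^2M$. A rounding changes $z$ by $\lesssim\alpha\eta\le\eta\xi$, and at activation $|z|\lesssim s_0\le\zeta^2\xi$.

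Define a normalizer by $\bar a=1$ at activation and $\bar a_+=(1-\beta^k)\bar a+\kappa$. We have $\beta^k\lesssim\kappa$ always, and $\beta^k\gtrsim\kappa$ after the first $\lesssim1/\kappa$ steps. Hence $1\lesssim\bar a\lesssim1$. Apply Lemma~\ref{lem:damped} with $\epsilon\lesssim\xi^{m/2}$. Since $M$ is nondecreasing and at least $\xi$, it gives
\[
|z|\lesssim\zeta^2M+\xi^{3/2}\lesssim\zeta^2M.
\]
This completes the proof of (IV).

\subsection{Unmatched Columns}
For an unmatched column, \eqref{eq:Fhat} and \eqref{eq:cross} give
\[
\Big\|\hat F_j^k-\sum_l(\lambda_l-P_l)v_l^k\prod_{k'\ne k}x_{jl}^{k'}\Big\|_\infty\lesssim\zeta\xi^{m-1}.
\]
Since $|x_{jl}^k|\le H\xi$, summing over the steps yields $\|D_j^k\|_\infty\le4TK^2H^{m-1}\xi\le H^m\xi$. Thus $\|\hat u_j^k\|_\infty\lesssim\eta$, and the column does not overflow. Taking inner products with $v_l^k$ gives
\begin{equation}\label{eq:X}
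\big|h^{-1}\bE\Delta X_{jl}-(\lambda_l-P_l)\nabla\Pi(X_{jl})\big|\lesssim\zeta.
\end{equation}
Suppose that $l$ has been matched to another column. At the match $\|X_{jl}\|_\infty\le2L$. By \eqref{eq:window}, the drift adds $O(L^{m-1}K^2/H)$ before that column settles, and $\lesssim\zeta$ afterwards. By \eqref{eq:W}, the noise adds at most $2K^4$. So $\|X_{jl}\|_\infty\le3L$, which proves (I).

\subsection{Separation of the Matches}
It remains to prove (II) and to show that every column gets matched. A pathwise comparison with the diffusion would amplify errors exponentially, so we compare laws.

\emph{The noise.} Let $\sigma$ be the residual bit of a step, and let $\omega_j^k$ be the uniform variable used to quantize $V_j^k$. Put $Z_{jl}^k=v_l^k(i_k)\,\sigma\sign(\omega_j^k)$, and continue to draw these variables after stopping. The vector $Z\in\mathbb R^{mr^2}$ is centered, independent of the past, and has the same law at every step. It satisfies $|Z|\lesssim1$, and its covariance $\Sigma$ is within $r\mu$ of $I$ in operator norm.

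For an unmatched column, $\Delta X_{jl}=\sqrt h\,Z_{jl}$ except with conditional probability $\lesssim\eta$. By Freedman's inequality, the martingale part of $X_{jl}$ is within $\lesssim\sqrt\eta$ of the walk $\sum\sqrt h\,Z_{jl}$.

Split the steps into blocks of length $\lceil h^{-3/4}\rceil$, and let $\underline t$ be the last block boundary at or before time $t$. By Gaussian coupling, the increment of the walk over a block is within $\lesssim\sqrt h$, in root mean square, of $\Sigma^{1/2}$ times a Brownian increment. Construct this increment from the $Z$'s of that block and fresh randomness, and fill in the block with a Brownian bridge. The result $B$ is a Brownian motion for the filtration generated by the algorithm up to $\underline t$ and by $B$ up to $t$.

There are $\lesssim h^{-1/4}$ blocks. By Markov's inequality, the coupling errors add up to $\lesssim h^{1/4}$ with probability $1-K^{-2}$. Outside an event of the same probability, the walk and $B$ oscillate by $\lesssim h^{1/8}$ in each block, and $|(\Sigma^{1/2}-I)B|\lesssim\mu$. Let $b_l(y)$ be $\lambda_l\nabla\Pi$ evaluated after clipping the coordinates of $y$ to $[-2H,2H]$. Its size and Lipschitz constant are $\lesssim1$. By \eqref{eq:small} and \eqref{eq:X}, until we stop or the pair ceases to be live,
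\begin{equation}\label{eq:shadow}
\Big|X_{jl}(t)-\int_0^tb_l\big(X_{jl}(\underline{t'})\big)dt'-B_{jl}(t)\Big|+|X_{jl}(t)-X_{jl}(\underline t)|\lesssim\zeta.
\end{equation}

\emph{The comparison process.} Let $\tilde X_{jl}$ start at zero and be driven by $B_{jl}$. It uses the drift $b_l(X_{jl}(\underline t))$ as long as three conditions hold: the pair is live at $\underline t$, we have not stopped by $\underline t$, and this drift is within $\sqrt\zeta$ of $b_l(\tilde X_{jl}(t))$. From the first failure on, it uses the drift $b_l(\tilde X_{jl}(t))$.

This drift is adapted and always within $\sqrt\zeta$ of $b_l(\tilde X_{jl})$. By the change of drift bound, the joint law of the $\tilde X_{jl}$ on $[0,T+1]$ is within $K^{-2}$ of that of $r^2$ independent diffusions with drifts $b_l$. By \eqref{eq:shadow}, the third condition does not fail before we stop or the pair ceases to be live. Up to and including that time, $|X_{jl}-\tilde X_{jl}|\le1$.

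Let $J_{jl}$ be the interval between the first times that $\|\tilde X_{jl}\|_\infty$ reaches $L$ and $2H$. The clipped diffusion agrees with that of Lemma~\ref{lem:sde} up to level $2H$. By part (b), two independent explosion times are within $2K^2/L$ of each other with probability $O(K^{-7})$. There are at most $K^4$ pairs of explosion times. Together with part (a), this shows that the following hold with probability $1-O(K^{-2})$.
\begin{itemize}
\item All $J_{jl}$ end by time $T-2$.
\item Different intervals $J_{jl}$ are more than $K^2/L$ apart.
\item On $J_{jl}$, the coordinates of $\tilde X_{jl}$ have positive product, and their moduli are within a factor $3/2$ of each other.
\end{itemize}

Suppose that $(j,l)$ is matched at time $t$. Then $H\le\|X_{jl}(t)\|_\infty\le H+1$, and the norm was below $H$ earlier. So $t\in J_{jl}$, which gives the sign and ratio conditions in (II). Any other live pair has stayed below $H+1$, so its interval has not ended. The intervals are disjoint, so it has not begun either, and that pair has norm at most $L+1$. Every earlier match took place more than $K^2/L$ before $t$, so its column has settled by \eqref{eq:window}. This proves (II).

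Thus no condition fails through step $n_*$. No pair is live after time $T-2$. There are as many columns as components, so the matching is a permutation. By \eqref{eq:window}, every column has settled by time $T$. By (IV), each rank-one term is then within $\lesssim\zeta$ of its component in every entry, and this is at most $K^{-4}$. Since $\|\cA\|\ge1/(2K)$, Theorem~\ref{thm:upper} follows. \qed

\subsection{Proof of Corollary \ref{cor:stage2}}\label{app:stage2}
Let $U=(u_j^k)$ be within distance $\sqrt\zeta$ of the output. For $j$ matched to $l$ and $k\ge2$, let $\tilde v_j^k$ be the projection of $u_j^k$ onto $v_l^k$. Let $\tilde v_j^1$ be the multiple of $v_l^1$ for which $\tilde v_j^1\circ\cdots\circ\tilde v_j^m$ equals the $l$th component. Put $d=U-\tilde V$. Then $\|d\|\lesssim\sqrt\zeta$ and $1\lesssim\|\tilde v_j^k\|\lesssim1$.

Let $J$ and $\tilde J$ be the Jacobians of the CP map at $U$ and $\tilde V$. The tensors $-\cR$, $Jd$ and $\tilde Jd$ differ by $\lesssim\|d\|^2$. The tensor $\tilde Jd$ is a sum of $mr$ rank-one terms. Terms from the same column are orthogonal. Terms from different columns have cosine at most $\mu$, because $m\ge3$. Hence $\|\tilde Jd\|\gtrsim\|d\|$, and so
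\[
\|\cR\|\gtrsim\|d\|,\qquad -\ip Fd=-\ip{\cR}{Jd}\ge\tfrac12\|\cR\|^2.
\]
Therefore $\|\cR\|\lesssim\|F\|\lesssim\|\cR\|$. The gradient has Lipschitz constant $\lesssim1$ near this ball. So a step of size $K^{-C}$ multiplies $\|\cR\|^2$ by at most $1-K^{-C-C'}$. Summing a geometric series, the total distance traveled is $\lesssim\zeta$. The iterates thus remain in the ball, and $d\to0$. \qed

\end{document}
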